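# Telescoping from the Complement: A Short Proof of the PhaseWin Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Search-based visual attribution explains a prediction by selecting the image regions that support it. Gu, Zhang, Liu, Cao and Zhang proved that their PhaseWin search approximates the best set of $k$ regions within a factor $C_k$, up to an additive residual. Their proof derives and solves a greedy recurrence that tracks both live and deleted candidates. We replace it with one telescoping sum. The search objective gives a set exactly the value that is lost when the set is removed from the full image. Measured in this way, an optimal set splits into at most $k$ increments, each paid for by a different step of the search. The proof is self-contained and needs no auxiliary lemma, recurrence or case distinction. It also raises the factor from $C_k$ to the selection ratio $\kappa_1$, which tends to $1$ in the regime where $C_k$ tends to $1-1/e$.

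**Index Terms:** visual attribution, subset search, greedy approximation.

## 1 Introduction

A vision model returns a prediction without saying which parts of the image produced it. Search-based attribution looks for those parts by dividing the image into regions and selecting them one at a time. A selection scores well if showing it restores the model response and hiding it suppresses the response [1], [2].

Greedy selection needs quadratically many model evaluations. PhaseWin [3], [4] saves evaluations by discarding weak candidates and accepting regions whose gain is within a ratio $\kappa_1$ of the best available gain. Its main guarantee [4, Theorem 1] assumes that the objective $F$ is a submodular function of blocks of regions, plus a residual with marginal gains at most $\varepsilon_R$. It states that the first $k$ selected regions satisfy

$$F(S_k)\ge C_k\,(\mathrm{OPT}_{F,k}-k\varepsilon_R),$$

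and it transfers this bound to the model response.

The proof in [4] has two sources of complexity. The first is that each step is compared with the entire optimal set. This couples consecutive steps in an affine recurrence, whose solution is $C_k$. The second is deletion. At each step the optimal regions are split into live and deleted ones, and the deleted ones are charged to the earlier history of the run.

Both can be avoided by using two hypotheses that the theorem has and its proof leaves unused. The definition of $F$ gives $F(T)=F(U)-F(U\setminus T)$, where $U$ is the set of all regions. We can therefore evaluate a competitor $T$ by starting from $U\setminus T$ and restoring the missing blocks. If we restore them in the order in which the search reaches them, the $i$-th block is added to a context containing every block that the search saw before step $i$. By diminishing returns, that block was worth at least as much to the search. The live-pool hypothesis says that it was also available, so step $i$ pays for it.

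The contributions are as follows.

- We prove [4, Theorem 1] in full by summing this one comparison, and we recover its two corollaries.
- The same argument gives the factor $\kappa_1\ge C_k$. It does not use the deletion inequality, the gap condition or the side condition on the parameters in [4].
- We show that the gap condition forces every block to be a single region. This makes the evaluation bound of [4, Theorem 2] immediate, but it also excludes the regime in which that bound is linear.

## 2 Related Work

### 2.1 Subset Search for Attribution

LIMA [1] and VPS [2] select regions greedily, for classification and for object-level tasks. PhaseWin was first analyzed under the assumption that the objective is monotone submodular [3]. Gu et al. [4, Appendix A] then recorded the complement identity and deduced that a submodular objective of this form must be modular. They replaced submodularity with the block model used here. Later work studies how to initialize the search [5]. The identity we use is theirs, and our contribution is to apply it to the approximation guarantee. We know of no earlier proof of that guarantee other than [4, Appendix D].

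### 2.2 Analyses of Greedy Selection

The recurrence in [4] follows Nemhauser, Wolsey and Fisher [6]. Their bound has been extended to approximate selection [7] and to approximately submodular objectives [8], and it has been reproved by dual fitting [9].

Our proof belongs to the other classical family of arguments, which match optimal elements to greedy steps, as in the matroid analysis of Fisher, Nemhauser and Wolsey [10]. The closest result is that of Sviridenko, Vondrák and Ward [11, Theorem 8.1]: greedy achieves a factor $1-c$ for any monotone function of curvature $c$. There, a curvature hypothesis relates marginal gains in different contexts. Here no curvature bound is assumed, and passing to the complement makes the contexts nested. The expression $F(U)-F(U\setminus T)$ is the usual dual of a set function [12]. None of these results is needed in our proofs.

## 3 Method

### 3.1 Problem Setup

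We use the setting of [4]. There is a set $U$ of $n$ regions and a response $G:2^U\to\mathbb R$. The search objective is

$$F(X):=G(X)+G(U)-G(U\setminus X). \tag{1}$$

The sum $F(X)+F(U\setminus X)=2G(U)$ does not depend on $X$. This gives the *complement identity*

$$F(X)-F(\varnothing)=F(U)-F(U\setminus X). \tag{2}$$

For a set function $f$, write $\Delta_f(e\mid X):=f(X\cup\{e\})-f(X)$ and $\mathrm{OPT}_{f,k}:=\max_{|X|\le k}f(X)$. The function is *submodular* if $\Delta_f(e\mid Y)\le\Delta_f(e\mid X)$ whenever $X\subseteq Y$ and $e\notin Y$.

The regions are partitioned into nonempty blocks $H_1,\dots,H_q$. A set $X$ *activates* the blocks indexed by $B(X):=\{j\in[q]:X\cap H_j\neq\varnothing\}$.

### 3.2 Phase-Window Search

A phase of PhaseWin opens by scanning all live candidates and accepting the best one, called the *anchor*. It deletes the candidates whose gain is at most a fraction $\rho_{\rm del}\in(0,1)$ of the anchor's gain. It then accepts further regions from a window of promising candidates.

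Let $v_1,\dots,v_k$ be the accepted regions, and put $S_i:=\{v_1,\dots,v_i\}$ with $S_0:=\varnothing$. Let $\mathcal R_i$ be the *live pool* before step $i$, consisting of the regions that are neither selected nor deleted. The accepted gain and the best live gain are

$$d_i:=F(S_i)-F(S_{i-1}),\qquad a_i:=\max_{e\in\mathcal R_i}\Delta_F(e\mid S_{i-1}).$$

As in [4, Eq. (19)], it is a standing hypothesis on the window policy that

$$d_i\ge\kappa_i a_i,\qquad 0<\kappa_1\le\kappa_2\le\dots\le\kappa_k\le1. \tag{3}$$

The analysis in [4] also uses the deletion inequality

$$\Delta_F(e\mid S_{i-1})\le\rho_{\rm del}\,d_i\quad\text{for each }e\text{ deleted at step }i. \tag{4}$$

We need (4) only for the optional extension in Appendix C.

### 3.3 Theoretical Guarantees

The following assumptions are those of [4], with the same numbering. We omit the gap condition from the first one and return to it in (9).

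**Assumption 1** (Partition-dominant structure). For all $X\subseteq U$,
$$F(X)=\Phi(B(X))+R(X).$$
Here $\Phi:2^{[q]}\to\mathbb R_+$ is monotone and submodular, $\Phi(\varnothing)=R(\varnothing)=0$, and $0\le\Delta_R(e\mid X)\le\varepsilon_R$ for all $X$ and all $e\notin X$.

In particular, $F(\varnothing)=0$ and $F$ is monotone.

**Assumption 2** (Window-faithful selection). At every step $i\le q$, the pool $\mathcal R_i$ meets each block $H_j$ with $j\notin B(S_{i-1})$.

**Assumption 3** (Two-sided alignment). For constants $0\le\lambda_1\le\lambda_2$ with $\lambda_2>0$, and $b_1,b_2\in\mathbb R$,
$$\lambda_1G(X)+b_1\le F(X)\le\lambda_2G(X)+b_2\qquad\text{for all }X\subseteq U.$$

The condition $\lambda_2>0$ is implicit in [4], whose bounds divide by $\lambda_2$.

**Target-cardinality approximation.** The factor obtained in [4] is

$$C_k:=\frac{1-(1-x_k)^k}{1+k\rho_{\rm del}},\qquad x_k:=\frac{\kappa_1(1+k\rho_{\rm del})}{k}.$$

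**Theorem 1** (Cardinality-$k$ guarantee). *Under Assumptions 1 and 2, for every $c\in[0,\kappa_1]$,*

$$F(S_k)\ge c\,(\mathrm{OPT}_{F,k}-k\varepsilon_R). \tag{5}$$

*If Assumption 3 also holds, then*

$$G(S_k)\ge\frac{c\lambda_1}{\lambda_2}\,\mathrm{OPT}_{G,k}+\frac{cb_1-ck\varepsilon_R-b_2}{\lambda_2}. \tag{6}$$

*Moreover, $C_k\in[0,\kappa_1]$. If $k\to\infty$, $\kappa_1\to1$ and $k\rho_{\rm del}\to0$, then $C_k\to1-1/e$.*

Taking $c=C_k$ gives [4, Theorem 1], without its side condition $0\le 1-x_k\le1$. Taking $c=\kappa_1$ gives the improved factor.

**Full-order prefix and AUC guarantees.** Suppose now that the run orders all $n$ regions. Put
$$M_G:=\max_{0\le t\le n}G(S_t),\qquad \mathrm{AUC}_G:=\frac1n\sum_{t=1}^nG(S_t).$$
Let $\mathrm{AUC}_G^\star$ be the largest value of this average over all orderings of $U$.

**Corollary 1** (Prefix maximum). *Under Assumptions 1–3, for all $c\in[0,1]$ and $r\ge0$,*

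$$M_G\ge\frac{c\lambda_1}{\lambda_2}\,\mathrm{OPT}_{G,n}+\frac{cb_1-cr\varepsilon_R-b_2}{\lambda_2}.$$

Corollary 1 of [4] is the case $r=|B(X^\star)|$ and $c=C_r$, where $X^\star$ maximizes $G$.

**Corollary 2** (AUC). *Under Assumptions 1–3,*

$$\mathrm{AUC}_G\ge\frac{\kappa_1\lambda_1}{\lambda_2}\,\mathrm{AUC}_G^\star+\frac{\kappa_1\bigl(b_1-\frac{n+1}{2}\varepsilon_R\bigr)-b_2}{\lambda_2}. \tag{7}$$

*If $G\ge0$, as in [4], then also*

$$\mathrm{AUC}_G\ge\frac{\lambda_1\min_tC_t}{\lambda_2}\,\mathrm{AUC}_G^\star+\frac{\min_t\{C_t(b_1-t\varepsilon_R)\}-b_2}{\lambda_2}, \tag{8}$$

*where the minima run over $1\le t\le n$.*

Inequality (8) is [4, Corollary 2].

**Complexity.** For approximate window policies, [4] adds to Assumption 1 the gap condition

$$\varepsilon_R<\kappa_1\min_{J\subsetneq[q],\ j\notin J}\Delta_\Phi(j\mid J). \tag{9}$$

In the cost model of [4], a phase makes one global scan and at most $n$ window scans. Each window scan uses at most $f_\psi(\omega)$ evaluations, for a policy $\psi$ with window size $\omega$.

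**Theorem 2** (Block size and evaluation count). *Under Assumption 1 and (9), every block is a single region, so $q=n$. Every anchor activates a new block, there are at most $q$ phases, and the run uses $O\bigl(qn(f_\psi(\omega)+1)\bigr)$ evaluations.*

This recovers the bound of [4, Theorem 2]. That theorem deduces linear cost when $q$ is independent of $n$, but (1) and (9) together rule this case out. The measured speedups in [4] are unaffected.

The proofs are in Appendix B.

## 4 Conclusion

The PhaseWin guarantee follows from one comparison per block once the optimal set is evaluated from its complement. The recurrence and the accounting for deleted regions become unnecessary, and the $1-1/e$ loss disappears with them. For the search objective, the remaining losses are the selection ratio and the additive residual.

## Appendix A: Necessity of the Complement Identity

The proof in [4] never uses (1), so it also applies to objectives outside the setting of the theorem. Our proof does use (1), and the factor $\kappa_1$ fails without it. Take three regions covering $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$, and let $F$ count the covered points. Assumption 1 holds with singleton blocks and $\varepsilon_R=0$. Exact greedy selection without deletion satisfies (3) and Assumption 2. If it starts with the middle region, then $F(S_2)=3$, whereas $\mathrm{OPT}_{F,2}=4$. This violates (5) for $c=\kappa_1>3/4$.

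With (1), no factor above $\kappa_1$ follows from (3) and Assumptions 1 and 2 alone. Take $k$ regions of weight $1$ and $k$ regions of weight $\kappa_1$, in singleton blocks. Let $G(X)$ be half the weight of $X$, so that $F(X)$ is its weight and $\varepsilon_R=0$. A sequence that deletes nothing and selects the light regions satisfies these hypotheses with $\kappa_i\equiv\kappa_1$. Its value is exactly $\kappa_1\mathrm{OPT}_{F,k}$.

## Appendix B: Proofs of the Main Theorems

**Proof of Theorem 1.** Fix $T\subseteq U$ with $|T|\le k$. List the blocks contained in $T$ as $H_{j_1},\dots,H_{j_m}$, in the order in which the run activates them, with those never activated placed last. Then $m\le\min\{k,q\}$. Put

$$J_i:=[q]\setminus\{j_{i+1},\dots,j_m\},\qquad\text{so that}\quad J_0=B(U\setminus T),\quad J_m=B(U).$$

Let $1\le i\le m$. The set $S_{i-1}$ activates at most $i-1$ blocks, so by the choice of order it activates none of $H_{j_i},\dots,H_{j_m}$. Hence $B(S_{i-1})\subseteq J_{i-1}$, and Assumption 2 provides a region $e_i\in H_{j_i}\cap\mathcal R_i$. Submodularity, $\Delta_R\ge0$ and (3) give, in turn,

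$$\Phi(J_i)-\Phi(J_{i-1})\ \le\ \Delta_\Phi\bigl(j_i\mid B(S_{i-1})\bigr)\ \le\ \Delta_F(e_i\mid S_{i-1})\ \le\ d_i/\kappa_1. \tag{10}$$

Adding the regions of $T$ to $U\setminus T$ raises $R$ by at most $k\varepsilon_R$. Also $d_1+\dots+d_m=F(S_m)\le F(S_k)$. So (2) and the sum of (10) yield

$$F(T)=F(U)-F(U\setminus T)\ \le\ \Phi(J_m)-\Phi(J_0)+k\varepsilon_R\ \le\ F(S_k)/\kappa_1+k\varepsilon_R. \tag{11}$$

Since $F(S_k)\ge0$ and $0\le c\le\kappa_1$, it follows that $F(S_k)\ge c\,(F(T)-k\varepsilon_R)$. Under Assumption 3 this implies

$$\lambda_2G(S_k)+b_2\ge c\,(\lambda_1G(T)+b_1-k\varepsilon_R). \tag{12}$$

Maximizing over $T$ proves (5) and (6).

Finally, $0<x_k\le2$, and on this range Bernoulli's inequality gives $0\le1-(1-x_k)^k\le kx_k$. Thus $0\le C_k\le\kappa_1$. In the stated limit, $kx_k\to1$ and $1+k\rho_{\rm del}\to1$, so $C_k\to1-1/e$. $\square$

**Proof of Corollary 1.** Let $X^\star$ maximize $G$. Since $S_n=U$ and $F$ is monotone and nonnegative,

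$$\lambda_2M_G+b_2\ge F(U)\ge cF(X^\star)\ge c\,(\lambda_1G(X^\star)+b_1-r\varepsilon_R).\qquad\square$$

**Proof of Corollary 2.** For each $t$, apply (12) with $k=t$, taking $T$ to be the first $t$ regions of an ordering that attains $\mathrm{AUC}_G^\star$. Average over $t$. The choice $c=\kappa_1$ gives (7). The choice $c=C_t$ gives (8), because $C_tG(T)\ge(\min_sC_s)\,G(T)$ when $G\ge0$. $\square$

**Proof of Theorem 2.** Suppose that $e\in H_j$ and $|H_j|\ge2$. Then $B(U\setminus\{e\})=B(U)$, so (2) gives

$$\Delta_\Phi(j\mid\varnothing)\le F(\{e\})=F(U)-F(U\setminus\{e\})=\Delta_R(e\mid U\setminus\{e\})\le\varepsilon_R.$$

This contradicts (9), since $\kappa_1\le1$. Hence all blocks are singletons, and every accepted region activates a new block. Each phase accepts an anchor, so there are at most $q$ phases. Each phase costs $O(n(f_\psi(\omega)+1))$ evaluations. $\square$

## Appendix C: Additional Guarantee Without the Live-Pool Condition

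This appendix is not needed for the results above. Theorem 1 of [4] includes Assumption 2, although its proof uses (4) in its place. The telescoping argument allows the same substitution. We use two features of the search from Section 3.2: deletions occur only at anchor steps, and $d_s=a_s$ at an anchor step $s$.

**Proposition 1.** *With (4) in place of Assumption 2, the bounds (5) and (6) hold for*
$$0\le c\le\min\{\kappa_1,\ (1+k\rho_{\rm del})^{-1}\}.$$
*Under the side condition $0\le1-x_k\le1$ of [4], this range contains $C_k$.*

**Proof.** Keep $T$, $j_i$ and $J_i$ from the proof of Theorem 1. Let $s\le k$ be an anchor step of largest gain, which exists because step $1$ is an anchor step. For $i\le m$, choose any $e_i\in H_{j_i}$. As before, $e_i\notin S_{i-1}$.

If $e_i$ is live at step $i$, the first two inequalities of (10) bound $\Phi(J_i)-\Phi(J_{i-1})$ by $a_i$. If $e_i$ was deleted at a step $t<i$, those inequalities hold with $S_{t-1}$ in place of $S_{i-1}$. Then (4) gives the bound $\rho_{\rm del}d_t\le\rho_{\rm del}d_s$. Summing as in (11),

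$$F(T)-k\varepsilon_R\le\sum_{i=1}^ka_i+k\rho_{\rm del}d_s\le(1+k\rho_{\rm del})\,d_s+\frac1{\kappa_1}\sum_{i\le k,\ i\ne s}d_i.$$

After multiplication by $c$, the right side is at most $\sum_{i\le k}d_i=F(S_k)$. This gives (5), and (6) follows through (12). Under the side condition, the numerator of $C_k$ is at most $1$, so $C_k\le(1+k\rho_{\rm del})^{-1}$. We have already shown that $0\le C_k\le\kappa_1$. $\square$
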